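# Box-constrained image restoration versus clipping: when it wins and how much it can lose

Claude

*Autonomous unpublished manuscript*

**Abstract**—A restored image can be kept in the dynamic range $[0,b]$ by imposing box constraints, or by clipping an unconstrained restoration. Experiments favor the box constraints. We ask whether they are always more accurate, assuming white Gaussian noise and an invertible blur.

For unpenalized restoration of independent pixels with a histogram symmetric about $b/2$, they are. At every pixel, their absolute error is stochastically no larger than that of clipping, for every blur and noise level. Symmetry is also necessary. For any asymmetric histogram except all black or all white, clipping has smaller mean squared error for some noise level and some non-negative matrix, which need not be a convolution.

For specially chosen images and sufficiently small noise, the loss is unbounded, even with an optimally weighted smoothed total variation (TV) penalty. For the fixed horizontal blur $(2,3,2)/7$ and infinitely many pixel counts $n$, box constraints can multiply the mean squared error by $cn^{1/4}$. For non-negative convolutions depending on $n$, the factor can reach $cn/\log^2 n$, and it never exceeds $26n$. These factors are relative to unpenalized clipping.

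**Keywords:** Box constraints, clipping, image restoration, stochastic dominance, total variation.

## I. Introduction

Digital images have a bounded dynamic range, and deblurring tends to produce values outside it. The cheap remedy is clipping, which moves each offending pixel to the nearest admissible value. The expensive one is to minimize the penalized negative log-likelihood under box constraints, as do the method of [2] and the box-constrained multiplicative iterative (BCMI) algorithm of Chan and Ma [1].

Two of the five goals of the simulation study in [1] concern whether this expense is repaid. With the smoothing parameter tuned for each method, box constraints improved the peak signal-to-noise ratio over clipping by up to 1.1dB. The largest gains came from images with many black or white pixels. This raises a question about the minimizer itself: *is the box-constrained restoration always at least as accurate as the clipped one, and if not, how much can it lose?*

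The closest positive result we know is due to Thrampoulidis, Xu and Hassibi [3]. They showed that box-constrained least squares detects binary symbols more reliably than rounded unconstrained least squares, and they also found its error rate for multilevel symbols. Their analysis needs a matrix with independent Gaussian entries and dimension tending to infinity, so it does not cover blurs. For a different constraint, Kelly [4] proved that isotonic regression of independent normal observations stochastically reduces the error of every coordinate.

In the other direction, Lee [5] and Shinozaki and Chang [6] showed that the biases caused by many one-sided constraints can add up and increase the risk. Freyberger and Kappenberg [7] study the choice of metric for projecting onto linear inequalities, and give an example in which the likelihood metric does harm. Al-Ghattas [8] shows that tightening a convex constraint can do harm when the noise is large. Accumulated bias readily produces large losses if the matrix is unrestricted. These examples involve neither a convolution nor a tuned penalty that might repair the damage.

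We prove the following for white Gaussian noise and invertible matrices.

1. Without a penalty, box constraints dominate clipping at every pixel if the pixels are independent with a symmetric histogram (Theorem 1). This extends the ordering found in [3] to every matrix, dimension and error threshold.
2. Apart from the all-black and all-white cases, no other histogram has this guarantee, even for total mean squared error and non-negative matrices (Theorem 2).
3. On specially chosen images, as the noise tends to zero, box constraints can lose by an unbounded factor for every weight of the smoothed TV penalty. This happens for a fixed three-point blur (Theorem 3). We determine the worst factor over non-negative periodic convolutions up to a squared logarithm (Theorem 4).

Section II defines the two restorations and gives a symmetrization identity. Section III proves the dominance theorem and its converse. Section IV treats the TV penalty, and Section V concludes.

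## II. The two restorations

Images are written as vectors in $\mathbb R^n$. The true image $x\in[0,b]^n$ is observed through
$$y=Ax+\sigma\xi,$$
where $A$ is invertible, $\sigma>0$, and $\xi\sim N(0,I)$ is independent of $x$. For this noise model, the objective of [1] is
$$\Phi(v)=\tfrac12\|y-Av\|^2+\lambda\mathcal J(v),\qquad 
\mathcal J(v)=\sum_{j=1}^n\sqrt{(R_jv)^2+(C_jv)^2+\beta}.\tag{1}$$
Here $\lambda\ge0$, the constant $\beta>0$ is fixed, and $R$ and $C$ take periodic first differences in the two image directions.

The *box-constrained restoration* minimizes $\Phi$ over $[0,b]^n$. The *clipped restoration* is the Euclidean projection onto $[0,b]^n$ of the minimizer over $\mathbb R^n$. Their errors, meaning restoration minus $x$, are denoted by $e^B_\lambda$ and $e^C_\lambda$. We omit the subscript when $\lambda=0$.

Let $\delta_i$ be the $i$th unit vector and $Q$ the standard normal tail function, and put
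$$H=A^\top A,\qquad G=H^{-1},\qquad z=\sigma A^{-1}\xi,\qquad s_i=\sigma\sqrt{G_{ii}}.$$
Then $z_i\sim N(0,s_i^2)$. With $K_x=\prod_i[-x_i,b-x_i]$, we have
$$e^B=\arg\min_{v\in K_x}\|A(v-z)\|^2,\qquad e^C=\arg\min_{v\in K_x}\|v-z\|^2.\tag{2}$$
The image enters (2) only through $K_x$. This box can be replaced by a centered one when the image has the following property.

**Property S:** For each $i$, the distribution of $x$ is unchanged when $x_i$ alone is replaced by $b-x_i$.

Independent pixels with distributions symmetric about $b/2$ have Property S. The property also allows arbitrary dependence among the contrasts $|x_i-b/2|$.

The next lemma is the classical additivity of nearest-point maps, which underlies the theory of curvature measures [9, Ch. 4]. A related correspondence for orthants appears in [10].

**Lemma 1:** Let $f$ be strictly convex on $\mathbb R^n$, and let $p(K)$ be its minimizer over $K$. If $K_1$, $K_2$ and $K_1\cup K_2$ are non-empty, compact and convex, then the pairs $(p(K_1),p(K_2))$ and $(p(K_1\cup K_2),p(K_1\cap K_2))$ agree up to order.

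*Proof:* We may assume that $u=p(K_1\cup K_2)$ lies in $K_1$, so that $u=p(K_1)$. Let $v=p(K_2)$. The segment $[u,v]$ is connected and lies in $K_1\cup K_2$, so it contains a point $v'\in K_1\cap K_2$. Since $f(v')\le\max\{f(u),f(v)\}=f(v)$, uniqueness gives $v'=v$. Hence $v=p(K_1\cap K_2)$. ∎

**Lemma 2:** Under Property S, the distribution of each error in (2) is unchanged when $K_x$ is replaced by $W_x=\prod_i[-x_i,x_i]$.

*Proof:* Fix $\xi$ and replace the factors of the box one at a time. At step $i$, condition on the other pixels and on the unordered pair $\{a,b-a\}=\{x_i,b-x_i\}$. The other factors are then fixed, and the two values of $x_i$ are equally likely.

Before replacement, the $i$th factor is $[-a,b-a]$ or $[-(b-a),a]$. After replacement, it is $[-a,a]$ or $[-(b-a),b-a]$. The last two intervals are, in some order, the union and the intersection of the first two. By Lemma 1, the conditional distribution of the minimizer does not change. ∎

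## III. Dominance properties

In this section $\lambda=0$. We first show that Property S is sufficient for dominance, and then prove the converse.

We use the Gaussian isoperimetric inequality [11], [12] in the following form. If $M$ is closed and $\mathbb P(\xi\in M)\ge\frac12$, then
$$\mathbb P(\operatorname{dist}(\xi,M)>r)\le Q(r)\qquad\text{for all } r>0.\tag{3}$$

**Theorem 1:** Assume Property S and $\lambda=0$. For every invertible $A$, every $\sigma>0$, every pixel $i$ and every $t>0$,
$$\mathbb P(|e^B_i|>t)\ \le\ \mathbb P(|e^C_i|>t)=2Q(t/s_i)\,\mathbb P(x_i>t).\tag{4}$$
The inequality is strict if its right side is positive and column $i$ of $A$ is not orthogonal to all the other columns.

*Proof:* By Lemma 2 we may use $W_x$ in (2). Condition on $x$. If $x_i\le t$, both probabilities vanish. Suppose that $x_i>t$. The probability for clipping is then $\mathbb P(|z_i|>t)=2Q(t/s_i)$.

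Let $v(\xi)$ minimize $\|Av-\sigma\xi\|$ over $W_x$, and put $f(\xi)=v_i(\xi)$. The vector $Av(\xi)$ is the Euclidean projection of $\sigma\xi$ onto the convex set $AW_x$. Therefore
$$\|A(v(\xi)-v(\xi'))\|\le\sigma\|\xi-\xi'\|.\tag{5}$$
Every vector $d$ satisfies $|d_i|\le\sqrt{G_{ii}}\,\|Ad\|$, so $f$ is $s_i$-Lipschitz. Since $W_x=-W_x$, the function $f$ is odd. Thus $M=\{f\le0\}$ has probability at least $\frac12$, and
$$\{f>t\}\subseteq\{\operatorname{dist}(\cdot,M)>t/s_i\}.\tag{6}$$
By (3) and oddness, $\mathbb P(|f|>t)\le2Q(t/s_i)$. Averaging over $x$ proves (4).

For strictness, note that $\delta_i$ is not an eigenvector of $H$. Hence $G_{ij}\ne0$ for some $j\ne i$. Keep $x$ fixed with $x_i>t$. For $0<\tau\le t$, define $\xi^\tau$ by
$$\sigma A^{-1}\xi^\tau=\tau\delta_i+x_j\delta_j+G\delta_j.$$
The gradient of $\frac12\|Av-\sigma\xi^\tau\|^2$ at $\tau\delta_i+x_j\delta_j$ is $-\delta_j$. This point is therefore $v(\xi^\tau)$, and $f(\xi^\tau)=\tau$.

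On a ball around $\xi^t$, the $j$th partial derivative at the minimizer stays negative, so $v_j(\xi)=x_j$. A vector $d$ with $d_j=0$ satisfies
$$|d_i|=\bigl|\langle\delta_i-(G_{ij}/G_{jj})\delta_j,d\rangle\bigr|\le(G_{ii}-G_{ij}^2/G_{jj})^{1/2}\|Ad\|.$$
By (5), the Lipschitz constant of $f$ on this ball is less than $s_i$. Following the segment from $\xi^t$ to a nearest point of $M$, we obtain $\operatorname{dist}(\xi^t,M)>t/s_i$.

The open set $\{f<t\}\cap\{\operatorname{dist}(\cdot,M)>t/s_i\}$ thus contains $\xi^\tau$ for $\tau$ slightly below $t$. The two sets in (6) therefore have different probabilities whenever $x_i>t$. ∎

Integrating (4) gives $\mathbb E\|e^B\|^2\le\mathbb E\|e^C\|^2$, with strict inequality unless $H$ is diagonal. The error distributions depend on $A$ only through $H$, so the theorem also covers tall matrices of full column rank. For equiprobable, equally spaced symbols spanning $[0,b]$, taking $t$ to be half the spacing compares the symbol error probabilities studied in [3].

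For the converse, let the pixels be independent with a common distribution $\mu$, called the histogram. Let $c_i$ denote clipping to $[-x_i,b-x_i]$. The bias of clipping in the absence of blur is
$$m(\sigma)=\mathbb E\,c_1(\sigma\xi_1).$$
We have $m(0+)=0$. Differentiation under the expectation gives
$$m'(\sigma)=\mathbb E[\xi_1;\,-x_1<\sigma\xi_1<b-x_1]
=\frac{\mathbb E\,e^{-x_1^2/(2\sigma^2)}-\mathbb E\,e^{-(b-x_1)^2/(2\sigma^2)}}{\sqrt{2\pi}}.\tag{7}$$

**Lemma 3:** Let $n=2$, $H_{11}=H_{22}=1$ and $H_{12}=\varepsilon$. For fixed $\sigma$, as $\varepsilon\to0$,
$$\mathbb E\|e^B\|^2-\mathbb E\|e^C\|^2=-4\varepsilon\sigma\,m(\sigma)m'(\sigma)+o(\varepsilon).$$

*Proof:* Take $A=H^{1/2}$, so that $z\to\sigma\xi$. Optimality says that $e^B$ is the projection of $e^B-H(e^B-z)$ onto $K_x$. Hence
$$e^B_1=c_1\bigl(z_1+\varepsilon(z_2-e^B_2)\bigr),\qquad e^C_1=c_1(z_1),$$
and similarly for the second pixel. Almost surely $\sigma\xi_1$ is not an endpoint of $[-x_1,b-x_1]$. Then
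$$\frac{(e_1^B)^2-(e_1^C)^2}{\varepsilon}\longrightarrow 2\sigma\xi_1\,1_{\{-x_1<\sigma\xi_1<b-x_1\}}\bigl(\sigma\xi_2-c_2(\sigma\xi_2)\bigr).$$
The quotient is bounded in modulus by $2b(|z_2|+b)$, which is at most a constant times $1+\|\xi\|$. By dominated convergence and independence, its expectation tends to $-2\sigma m'(\sigma)m(\sigma)$. The second pixel contributes the same amount. ∎

**Theorem 2:** Let $\lambda=0$, and let the pixels be independent with histogram $\mu$, where $\mu\{0\}<1$ and $\mu\{b\}<1$. Then
$$\mathbb E\|e^B\|^2\le\mathbb E\|e^C\|^2$$
holds for all $n$, all $\sigma>0$ and all invertible $A$ with non-negative entries if and only if $\mu$ is symmetric about $b/2$.

*Proof:* Sufficiency follows from Theorem 1. Suppose that $\mu$ is not symmetric. Then $x_1^2$ and $(b-x_1)^2$ have different Laplace transforms, so $m'\not\equiv0$ by (7). As $m(0+)=0$, the function $m^2$ has positive derivative at some $\sigma$. Fix this $\sigma$. By Lemma 3, there is an $\varepsilon\in(-1,0)$ for which the two-pixel problem has
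$$\Delta:=\mathbb E\|e^B\|^2-\mathbb E\|e^C\|^2>0.$$

Columns of a non-negative matrix cannot have a negative inner product, so we produce one using auxiliary pixels. Let $\mathbf 1=(1,1,1)^\top$. Choose unit vectors $a_1,a_2\in\mathbb R^3$ orthogonal to $\mathbf 1$ with $\langle a_1,a_2\rangle=\varepsilon$. For $T>0$, define $A$ by
$$(Av)_{1:3}=v_1(a_1+\mathbf 1)+v_2(a_2+\mathbf 1)+T^2\Bigl(\sum_{l\ge3}v_l\Bigr)\mathbf 1,\qquad (Av)_l=Tv_l\quad(4\le l\le n).$$
This matrix is non-negative and invertible. Writing $\xi_{1:3}=\xi^\perp+\bar\xi\mathbf 1$ with $\xi^\perp\perp\mathbf 1$, we have
$$\|Av-\sigma\xi\|^2=\|v_1a_1+v_2a_2-\sigma\xi^\perp\|^2+3\Bigl(v_1+v_2+T^2\sum_{l\ge3}v_l-\sigma\bar\xi\Bigr)^2+\sum_{l\ge4}(Tv_l-\sigma\xi_l)^2.\tag{8}$$
The first term is the objective of the two-pixel problem. Let $(e_1^*,e_2^*)$ be its constrained minimizer.

Fix $x$ and $\xi$, and let $T\to\infty$. At both $e^B$ and $z$, the value of (8) is at most its value $\sigma^2\|\xi\|^2$ at zero. Hence their coordinates with $l\ge3$ are $O(1/T)$. Also, $(z_1,z_2)$ makes the first term vanish. By bounded convergence, $\mathbb E\|e^C\|^2$ tends to its two-pixel value.

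Let $E$ be the event that $x_3,\dots,x_n$ are neither all $0$ nor all $b$. On $E$, modify $e^B$ as follows. Replace its first two coordinates by $(e^*_1,e^*_2)$, and add
$$d=(e^B_1+e^B_2-e_1^*-e_2^*)/T^2$$
to one coordinate $l\ge3$. Choose $l$ with $x_l<b$ if $d\ge0$, and with $x_l>0$ otherwise. The modified vector is feasible for large $T$. The second term of (8) is unchanged, and the third changes by $O(1/T)$.

The first term at $e^B$ is therefore within $O(1/T)$ of its constrained minimum, so $(e_1^B,e_2^B)\to(e_1^*,e_2^*)$ on $E$. Fatou's lemma gives
$$\liminf_{T\to\infty}\bigl(\mathbb E\|e^B\|^2-\mathbb E\|e^C\|^2\bigr)\ge\Delta-2b^2\bigl(\mu\{0\}^{n-2}+\mu\{b\}^{n-2}\bigr).$$
The right side is positive for large $n$. ∎

## IV. Losses in restoration with TV penalty

We now fix the image and include the penalty. Define the *loss factor*
$$\Lambda(A,x)=\liminf_{\sigma\to0}\frac{\mathbb E\,\inf_{\lambda\ge0}\|e^B_\lambda\|^2}{\mathbb E\|e^C_0\|^2}.\tag{9}$$
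The box-constrained method may choose $\lambda$ with knowledge of both $x$ and $y$, while clipping must use $\lambda=0$. A lower bound on $\Lambda$ therefore remains valid when both methods are tuned, as in [1].

Multiplying $A$ by a positive constant only rescales $\sigma$ and $\lambda$, so it does not affect $\Lambda$. For the denominator we will use
$$\mathbb E\|e_0^C\|^2\le\mathbb E\|z\|^2=\sigma^2\|A^{-1}\|_F^2.\tag{10}$$

Both constructions below use an oscillation $u$ that the blur almost removes. It is positive on the black pixels, but much larger elsewhere. The next lemma bounds the gradient of the data term whenever the error is moderate. We then show that the noise makes so small a gradient impossible.

**Lemma 4:** Let $A$ be symmetric and invertible, let $x\in\{0,b/2\}^n$, and put $S=\{i:x_i=0\}$. Suppose that
$$Au=\varepsilon u,\qquad u\ge1\text{ on }S,\qquad\langle\mathcal J'(x),u\rangle<-\|\mathcal J'(x)\|_1.\tag{11}$$
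For every $\rho>0$ there is a $\sigma_0>0$ such that the following holds for all $\sigma<\sigma_0$, all $\lambda\ge0$ and all $\xi$. If $e=e^B_\lambda/\sigma$ has $\|e\|\le\rho$, then $g=A(Ae-\xi)$ satisfies
$$\|g\|_1\le\varepsilon^2\|u\|\rho+|\varepsilon\langle u,\xi\rangle|.\tag{12}$$

*Proof:* Choose $\sigma_0$ so that every $v$ within distance $\sigma_0\rho$ of $x$ has $v<b$ everywhere, $v>0$ outside $S$, and $\langle\mathcal J'(v),u\rangle\le-\|\mathcal J'(v)\|_1$. Put $h=(\lambda/\sigma)\mathcal J'(x+\sigma e)$. By the Karush–Kuhn–Tucker conditions, the vector $\nu=g+h=\Phi'(x+\sigma e)/\sigma$ is non-negative and supported on $S$. Hence
$$\|g\|_1\le\|\nu\|_1+\|h\|_1\le\langle\nu-h,u\rangle=\varepsilon^2\langle e,u\rangle-\varepsilon\langle\xi,u\rangle,$$
which gives (12). ∎

The images constructed below are $L\times L$, so $n=L^2$, and they are constant along columns. Columns are indexed by $t=0,\dots,L-1$. For such an image with values in $\{0,b/2\}$, each horizontally adjacent black–gray pair contributes $-\gamma$ to $\mathcal J'(x)$ at the black pixel and $+\gamma$ at the gray one, where $\gamma=(b/2)/\sqrt{b^2/4+\beta}$. There are no other contributions.

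### A. A fixed three-point blur

**Theorem 3:** Let $a=-2\cos\omega$, where $\pi/2<\omega<\pi$ and $\omega/\pi$ is irrational. Let $A$ be periodic horizontal convolution with $(1,a,1)/(a+2)$. There is a $c>0$, depending only on $\omega$, such that for infinitely many $L$ the matrix $A$ is invertible and some $x\in\{0,b/2\}^n$ has
$$\Lambda(A,x)\ge c\,n^{1/4}.$$

By Niven's theorem [13], $2\cos\omega$ and $\omega/\pi$ can both be rational only when $2\cos\omega$ is an integer. Thus every rational $a\in(0,2)$ other than $1$ qualifies. The value $a=3/2$ gives the blur $(2,3,2)/7$.

*Proof:* Rescale $A$ so that $(Av)_t=v_{t-1}-2\cos\omega\,v_t+v_{t+1}$ in each row. The positive constants $c$, $C$ and the $O(\cdot)$ terms depend only on $\omega$.

*Step 1: The size.* By Dirichlet's theorem, there are reduced fractions $p/q$ with $q$ arbitrarily large and $|\omega/(2\pi)-p/q|\le q^{-2}$. Choose $L\in\{q^2,q^2+1\}$ with $|\sin(\omega L/2)|\ge\sin(\omega/4)$. This is possible because the two values of $\omega L/2$ differ by $\omega/2$. Direct substitution shows that, within a row,
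$$(A^{-1})_{st}=\frac{\cos(\omega(|s-t|-L/2))}{2\sin\omega\,\sin(\omega L/2)}.\tag{13}$$
These entries are bounded by $C$, so $\|A^{-1}\|_F^2\le CL^3\le Cq^6$.

*Step 2: The image.* Let $\omega'$ be the multiple of $2\pi/L$ nearest to $\omega$, and put $\eta=10\pi/q$. We have $|\omega'/(2\pi)-p/q|\le2q^{-2}$. Over any $q$ consecutive values of $t$, the phases $\omega't$ are therefore within $4\pi/q$ of the $q$ points of an equally spaced grid on the circle. Hence they meet every closed arc of length $\eta$.

For $0\le k<\lfloor q/2\rfloor$, choose an integer $t_k\in[2kq,(2k+1)q)$ such that
$$\omega't_k\equiv(-1)^k(\pi/2-\eta_k)\pmod{2\pi},\qquad\eta\le\eta_k\le2\eta.\tag{14}$$
Let $x=0$ on the columns $t_k$ and $x=b/2$ elsewhere.

Take $u_t=(8/\eta)\cos(\omega't)$ in every row. Then $Au=\varepsilon u$ with $|\varepsilon|\le Cq^{-2}$, and $\|u\|\le Cq^3$. For large $q$ we have $u\ge4$ on $S$ and $\cos\omega'<0$. Consequently,
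$$\langle\mathcal J'(x),u\rangle=\gamma(2\cos\omega'-2)\sum_{i\in S}u_i\le-8\gamma|S|,\qquad\|\mathcal J'(x)\|_1=4\gamma|S|.$$
Thus (11) holds.

*Step 3: Local test vectors.* Work in a single row, and let $\ell_k=t_{k+1}-t_k\in[q,3q]$. By (14), there is an $\omega_k=\omega+O(q^{-2})$ with $\omega_k\ell_k\equiv\pi\pmod{2\pi}$. Define
$$\varphi_k(t)=\ell_k^{-1}\sin(\omega_k(t-t_k))\qquad(t_k\le t\le t_{k+1}),$$
and let $\varphi_k=0$ elsewhere. This vector vanishes at both endpoints and has $\|\varphi_k\|^2=1/(2\ell_k)$. It satisfies
$$A\varphi_k=\frac{\sin\omega_k}{\ell_k}(\delta_{t_k}+\delta_{t_{k+1}})+2(\cos\omega_k-\cos\omega)\varphi_k.\tag{15}$$

Write the sine as a difference of exponentials. Since $|\omega_k-\omega|\ell_k=O(1/q)$ and $\omega_k+\omega$ stays away from $2\pi\mathbb Z$, we obtain
$$\sum_t\varphi_k(t)\exp(\mathrm i\omega t)=\tfrac{\mathrm i}{2}\exp(\mathrm i\omega t_k)+O(1/q).$$
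For even $k$ such that $t_{k+2}$ is defined, put $w=\varphi_k+\varphi_{k+1}$. The leading terms cancel because $\omega\ell_k\equiv\pi+O(1/q)$. Thus $\sum_t w(t)\exp(\pm\mathrm i\omega t)=O(1/q)$.

For $s\notin(t_k,t_{k+2})$, the kernel (13) is a bounded combination of $\exp(\pm\mathrm i\omega t)$ on the support of $w$. Also $\|w\|_1\le2$. Hence
$$|(A^{-1}w)_s|\le C\ \text{ for }s\in(t_k,t_{k+2}),\qquad|(A^{-1}w)_s|\le C/q\ \text{ elsewhere in the row}.\tag{16}$$

*Step 4: A global test vector.* Over all rows there are between $cq^3$ and $Cq^3$ vectors $w$. Their supports are disjoint, and $1/(3q)\le\|w\|^2\le1/q$. Let $\Psi$ be the sum of those $w$ for which $-\langle w,\xi\rangle\ge\|w\|$. These events are independent and each has probability $Q(1)$. Also, $\varepsilon\langle u,\xi\rangle$ has standard deviation at most $Cq$. By Chebyshev's inequality, the event
$$-\langle\Psi,\xi\rangle\ge cq^{5/2},\qquad|\varepsilon\langle u,\xi\rangle|\le q^2\tag{17}$$
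has probability tending to one as $q\to\infty$.

We have $\|\Psi\|\le Cq$. Each row contains at most $q$ of the vectors $w$, and their intervals $(t_k,t_{k+2})$ are disjoint. So (16) gives $\|A^{-1}\Psi\|_\infty\le C$.

*Step 5: The error.* Put $\rho=\theta q^{7/2}$, with $\theta>0$ to be chosen, and take $\sigma<\sigma_0$ as in Lemma 4. Suppose that (17) holds and that $e=e^B_\lambda/\sigma$ has $\|e\|\le\rho$ for some $\lambda$. Since $e\ge0$ on $S$, (15) gives
$$\langle\Psi,Ae\rangle\ge-Cq^{-2}\|\Psi\|\rho\ge-C\theta q^{5/2}.$$
Combining this with (12) and (17),
$$(c-C\theta)q^{5/2}\le\langle\Psi,Ae-\xi\rangle=\langle A^{-1}\Psi,g\rangle\le C\|g\|_1\le C\theta q^{5/2}+Cq^2.$$
This is false for a small fixed $\theta$ and large $q$.

On the event (17), therefore, $\|e^B_\lambda\|^2\ge\sigma^2\theta^2q^7$ for all $\lambda$ simultaneously. By (10) and Step 1, the denominator in (9) is at most $C\sigma^2q^6$. Hence $\Lambda\ge cq$. The theorem follows because $n\le(q^2+1)^2$. ∎

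### B. The worst convolution

**Theorem 4:** Every invertible $A$ and every $x\in[0,b]^n$ satisfy $\Lambda(A,x)\le26n$. Conversely, there is an absolute constant $c>0$ with the following property. For $L=2^k$ with $k$ large, there are an invertible periodic convolution $A$, with non-negative weights summing to one, and an image $x\in\{0,b/2\}^n$ such that
$$\Lambda(A,x)\ge\frac{cn}{\log^2n}.$$

*Proof:* For the upper bound, take $\lambda=0$. Since $0\in K_x$, we have $\|Ae^B\|\le\sigma\|\xi\|$. Hence $|e_i^B|\le\min\{s_i\|\xi\|,b\}$, and
$$\mathbb E(e^B_i)^2\le n\min\{s_i^2,b^2\}.$$
One of $x_i$ and $b-x_i$ is at least $b/2$, so
$$\mathbb E(e_i^C)^2\ge Q(1)\min\{s_i^2,b^2/4\}.$$
The ratio is at most $4n/Q(1)<26n$. The lower bound takes three steps.

*Step 1: The image.* Let $q$ be the power of two in $[4k,8k)$, which divides $L$ for large $k$. Put $D=q/2+1$ and $N=n/q$. Divide the pixels into $q$ classes of size $N$ according to their column index modulo $q$. Let $x=0$ on classes $0,\dots,D-1$, and let $x=b/2$ on the others.

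Let $V$ be the space of real images of the form $u_t=\sum_{\omega\in\Omega}\alpha_\omega\exp(\mathrm i\omega t)$, where
$$\Omega=\{2\pi j/q:\ q/4\le j\le3q/4\}.$$
Its dimension is $D$. Consider the polynomial
$$\prod_{\omega\in\Omega}(\zeta-\exp(\mathrm i\omega))=\sum_{j=0}^Dd_j\zeta^j.$$
It is the product of $\zeta+1$ and $q/4$ factors $\zeta^2-2\zeta\cos\omega+1$ with $\cos\omega\le0$. Hence $d_j\ge0$, $d_0=d_D=1$, and $\sum_jd_j\ge2^{q/4+1}\ge2L$.

Every $u\in V$ obeys the recurrence $\sum_jd_ju_{t+j}=0$. The map $u\mapsto(u_0,\dots,u_{D-1})$ is therefore injective, and so it is onto $\mathbb R^D$. In particular, the closed convex set
$$U=\{u\in V:u\ge1\text{ on }S\}$$
is non-empty. Let $u$ be its element of least norm, and put $\rho=\|u\|$. The recurrence gives $u_D\le-L$ and $u_{-1}\le-L$. It follows that $\rho^2\ge Nn$, and that
$$\langle\mathcal J'(x),u\rangle=N\gamma(u_D+u_{-1}-u_0-u_{D-1})<-4N\gamma=-\|\mathcal J'(x)\|_1.$$

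*Step 2: The blur.* Define
$$\kappa=\tfrac12\mathbb E[\xi_1-2]^+,\qquad\theta=\tfrac12\sqrt\kappa<\tfrac14,\qquad\varepsilon=\theta\sqrt N/\rho<1.$$
Let $P$ and $P_0$ be the orthogonal projections onto $V$ and onto the constant images. These two spaces are orthogonal. Set
$$A=I-(1-\varepsilon)P+DP_0.$$
This is a symmetric periodic convolution. Its entries are non-negative, because the entries of $P$ have modulus at most $D/n$. Its rows sum to $1+D$, and normalizing them does not affect $\Lambda$.

The eigenvalues of $A$ are $\varepsilon$ on $V$, $1+D$ on the constants, and $1$ on the remaining orthogonal complement. Thus (11) holds, and
$$\|A^{-1}\|_F^2\le n+\frac D{\varepsilon^2}\le\frac{\rho^2}{N}\Bigl(1+\frac D{\theta^2}\Bigr)\le\frac{C\rho^2q^2}{n}.\tag{18}$$

*Step 3: The error.* Put $P_1=P+P_0$. Consider the event that
$$\|P_1\xi\|\le\theta\sqrt N\qquad\text{and}\qquad\sum_{i\in\mathcal C}[-\xi_i-2]^+\ge\kappa N\ \text{ for every class }\mathcal C.\tag{19}$$
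By the Markov and Chebyshev inequalities, it has probability $1-O(q/N)$.

Take $\sigma<\sigma_0$ as in Lemma 4. Suppose that (19) holds and that $e=e_\lambda^B/\sigma$ has $\|e\|<\rho$ for some $\lambda$. Then (12) gives
$$\|g\|_1\le2\theta^2N=\kappa N/2.\tag{20}$$
Since $\|Pe\|<\rho$, we have $Pe\notin U$. So there is a black class $\mathcal C$ on which $Pe<1$.

The matrix $A$ acts as the identity on the kernel of $P_1$. Hence $(I-P_1)g=(I-P_1)(e-\xi)$, that is,
$$g=e-\xi-Pe+(P_1g+P_1\xi-P_0e).\tag{21}$$
We bound the three terms in parentheses.

- The entries of $P_1$ have modulus at most $(D+1)/n\le1/N$, so $\|P_1g\|_\infty\le2\theta^2$.
- The vector $P_1\xi$ is constant on classes, so $\|P_1\xi\|_\infty\le\|P_1\xi\|/\sqrt N\le\theta$.
- The identity $(1+D)^2P_0e=P_0g+(1+D)P_0\xi$ gives $\|P_0e\|_\infty\le2\theta^2+\theta$.

Their sum is less than $1$. On $\mathcal C$ we have $e\ge0$ and $Pe<1$, so (21) yields $g_i\ge-\xi_i-2$ there. By (19), $\|g\|_1\ge\kappa N$, which contradicts (20).

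On the event (19), therefore, $\|e^B_\lambda\|\ge\sigma\rho$ for all $\lambda$. By (10) and (18), $\Lambda\ge cn/q^2$, and $q=O(\log n)$. ∎

In decibels, the worst loss factor over non-negative periodic convolutions of $2^k\times2^k$ images is thus $10\log_{10}n+O(\log\log n)$.

## V. Conclusion

We compared box-constrained restoration with clipping under white Gaussian noise and an invertible blur. For unpenalized restoration of independent, identically distributed pixels, symmetry of the histogram decides whether the constraints are safe for every non-negative matrix, apart from two degenerate cases. Under symmetry, they are safe at every pixel and every error threshold. For individual images and small noise, they can lose by an unbounded factor under a fixed three-point blur, whatever the weight of the smoothed TV penalty. These statements concern the exact minimizer of (1), so a better solver cannot remove the loss.

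The results do not contradict the gains measured in [1]. Natural images do not have Property S, and the images of Section IV were designed to be unfavorable. The noise there must be small relative to a threshold depending on $n$ and $\beta$, and the point spread function in Theorem 4 is not localized. We have not determined which histograms guarantee dominance when only non-negative convolutions are allowed, nor have we treated Poisson or salt-and-pepper noise.
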